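# Propagation of Chaos in a Retrial Supermarket Model: An Exact Criterion on the Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the retrial supermarket model of Li, Wang, Lui and Wang with general service and retrial times. There are $N$ servers and Poisson arrivals with load $\rho<1$. A customer probes $d_1$ random servers on arrival and $d_2$ at each retrial, until it finds an idle one. We ask when the servers become independent in equilibrium as $N\to\infty$. Equilibrium means the long-run time average from the empty state, which is the stationary law whenever the system is positive recurrent.

Fix $d_1,d_2$ and a service time $S$ with finite mean. We prove that asymptotic independence holds for every load and every retrial distribution if and only if $E\sin(\omega S)\ge0$ for all $\omega>0$, that is, if and only if $P(S>|t|)$ is a characteristic function. The limiting number of retrials of a customer is then insensitive to both distributions. If the condition fails, then at every load satisfying an explicit inequality, which holds near $\rho=1$, we construct a phase-type retrial distribution under which the system is positive recurrent but the servers stay correlated. Thus Erlang-2 service always gives independence, while Erlang-3, lognormal and deterministic service need not. With exponential retrial times, independence holds for every service distribution with finite mean.

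## 1 Introduction

Retrial queues describe systems in which a rejected customer tries again later; see Falin and Templeton [7] and Artalejo and Gómez-Corral [1]. Most of the theory assumes exponential retrial times, since otherwise each waiting customer carries its own clock. Beyond that assumption, Liang and Kulkarni [13] and He, Li and Zhao [9] proved stability for phase-type retrial times. Kang [11] obtained a fluid limit and its invariant states for a many-server retrial queue with general service and retrial times.

Supermarket models go back to Vvedenskaya, Dobrushin and Karpelevich [19] and Mitzenmacher [14]. Their use rests on propagation of chaos in equilibrium: the servers become independent, so performance can be read from a mean-field fixed point. Bramson, Lu and Prabhakar [4] proved this for FIFO queues with decreasing hazard rate. For loss systems, Vasantam, Mukhopadhyay and Mazumdar [18] showed that the fixed point is insensitive to the service distribution. Cuesta et al. [6] proved chaos in equilibrium for a loss system with exponential service and immediate repeated attempts, which has no orbit.

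Li, Wang, Lui and Wang [12] joined the two subjects in the retrial supermarket model. They considered exponential times, stated without proof that the limits in time and in $N$ commute (their Remark 3), and proposed extending the method to non-exponential service. We determine how far that proposal is valid.

A unique fixed point need not describe the long-run behavior of a mean-field model; see Benaïm and Le Boudec [3] and Rybko, Shlosman and Vladimirov [16]. For many-server queues with reneging, Atar et al. [2] gave sufficient conditions on the hazard rate and asked for the exact class of service distributions for which convergence holds. We answer the corresponding equilibrium question for the retrial supermarket model. With $ES=1$, the deciding quantity is
$$\chi=\sup_{\omega>0}\frac{-E\sin(\omega S)}{\omega}\ \ge 0. \tag{1}$$

The paper makes three contributions. First, if $\chi=0$, the servers are asymptotically independent in equilibrium for every $\rho<1$ and every retrial distribution, including lattice distributions and those of infinite mean. The same holds for any $\chi$ when retrial times are exponential (Theorem 1). Second, put
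$$p=\rho^{d_2},\qquad K=d_1\rho^{d_1}+\frac{d_2\rho^{d_1+d_2}}{1-\rho^{d_2}}. \tag{2}$$
If $2K\chi>1+p$, there is a phase-type retrial distribution, independent of $N$, for which the stationary covariance of two servers stays bounded away from zero (Theorem 2). Linear instability alone would not prove this, because stationary laws can concentrate on a saddle point. Third, since $K\to\infty$ as $\rho\to1$, these results combine into an exact criterion (Theorem 3). Our statements concern servers and customers. We do not study the individual sub-orbit lengths of [12], and we use no result of that paper.

Several tools are classical. Lemma 1 is a stopping-set argument for Poisson processes [21]. Theorem 1 combines kernels of positive type [8] with an inequality of Zames–Falb type [20], and its exponential case uses Razumikhin's maximum principle. Theorem 2 uses averaging near a Hopf bifurcation and a Freidlin–Wentzell comparison of entry and exit costs. A threshold at three Erlang stages also occurs in the deterministic epidemic model of Hethcote, Stech and van den Driessche [10].

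Section 2 describes the model. Section 3 derives integral equations that are exact for finite $N$, and Section 4 passes to the limit. Section 5 proves propagation of chaos. Section 6 constructs the synchronizing retrial distribution. Section 7 proves the failure of chaos and the criterion, and gives examples. Section 8 concludes.

## 2 A Retrial Supermarket Model with General Times

In this section we describe the model and define chaos in equilibrium.

### 2.1 Model description

There are $N$ identical servers without waiting space. Customers arrive as a Poisson process of rate $N\rho$, where $0<\rho<1$. Service times have a law $G$ on $(0,\infty)$ with mean $1$.

A new customer chooses $d_1\ge1$ servers independently and uniformly. If one of them is idle, the customer is admitted to an idle chosen server. Otherwise it joins the orbit. After a time with law $R$ it chooses $d_2\ge1$ servers afresh, and it repeats this until admitted. Here $R$ is any probability law on $(0,\infty)$. All these random variables are independent.

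In [12] the orbit is split into $N$ sub-orbits, whose lengths decide which idle chosen server is taken. We allow this rule, with random tie-breaking, or any other rule that is symmetric in the servers. Let $X^N(t)$ be the fraction of busy servers, and put $p_i(x)=x^{d_i}$. A first attempt fails with probability $p_1(X^N(t-))$ and a retrial with probability $p_2(X^N(t-))$. So the rule affects neither $X^N$ nor the waiting times.

### 2.2 Chaos in equilibrium

The system starts empty at time $0$, and all its processes are set to zero before that time. Given any $T_N\to\infty$, let $\tau_N$ be an independent uniform point of $[0,T_N]$. Write $\bar G(t)=P(S>t)$ for $t\ge0$ and $\bar G(t)=0$ for $t<0$, and define $\bar R$ likewise.

The model is *chaotic in equilibrium* if, for every such sequence $T_N$ and every $k$, the residual service times of $k$ given servers at time $\tau_N$ converge in law to independent variables with law
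$$(1-\rho)\delta_0+\rho\,\bar G(v)\,dv .$$

The $N$-server system is *positive recurrent* if its return time to the empty state has finite mean. It is then regenerative, and its law at $\tau_N$ is arbitrarily close to its stationary law when $T_N$ is large. Our definition therefore includes the usual statement about stationary laws.

Convolution is denoted by $*$ and the Laplace transform by a hat. We put $\Gamma=\widehat{\bar G}$, so that
$$\Gamma(i\nu)=\frac{E\sin\nu S}{\nu}-i\,\frac{E(1-\cos\nu S)}{\nu}. \tag{3}$$
For $0\le x<1$ let
$$f(x)=\frac{\rho p_1(x)}{1-p_2(x)},\qquad h(x)=\frac{p_2(x)}{1-p_2(x)}.$$
Put $b_*=f(\rho)$, and let $\Psi:[0,\infty)\to[0,1)$ be the inverse of $f$.

## 3 The System of Integral Equations

In this section we remove the orbit from the state description, without any approximation.

### 3.1 An exact representation

Given a path $x:\mathbb R\to[0,1]$ and an input rate $\lambda:\mathbb R\to[0,\rho]$, define
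$$b_0=\lambda p_1(x),\qquad b_k=p_2(x)\,(R*b_{k-1}),\qquad b=\sum_{k\ge0}b_k,$$
$$a=R*b,\qquad s=\lambda(1-p_1(x))+(1-p_2(x))\,a, \tag{4}$$
with $0\cdot\infty=0$. These are the rates of blocking, retrial and admission. Where $a$ is finite,
$$b=\lambda p_1(x)+p_2(x)a,\qquad s=\lambda+a-b. \tag{5}$$
The truncations
$$b^{[n]}=\sum_{k\le n}b_k,\qquad s^{[n]}=\lambda+R*b^{[n-1]}-b^{[n]}$$
are bounded and increase to $b$ and $s$. They depend continuously on $(x,\lambda)$ in $L^1_{\rm loc}$. For $\lambda\equiv\rho$, the mean-field equation $x=\bar G*s$ has exactly one constant solution, namely $x=s=\rho$ and $a=b=b_*$. This is the *fixed point*.

For the finite system we take $x=X^N(\cdot-)$ and $\lambda=\rho1_{[0,\infty)}$, and write $b^N,a^N,s^N$. These functions are locally bounded, because $b^N(t)\le\rho\sum_kR^{*k}[0,t]$. Put $q^N=\bar R*b^N$. Let $\mathcal F_t$ be generated by the admission times up to $t$ and the service times of those customers.

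**Lemma 1.** *The admissions, marked by their service times, have $\mathcal F_t$-intensity $Ns^N(t)\,dt\,G(dv)$. Given $\mathcal F_t$, the orbit size is Poisson with mean $Nq^N(t)$ and is independent of future arrivals.*

**Proof:** Mark each arrival with its service time, its sequence of retrial times, and independent uniform variables that decide its attempts. The marked arrivals form a Poisson process. A customer does not influence $X^N$ before its admission.

We claim that, given the first $n$ admissions, the other marked arrivals form the original Poisson process restricted to the points with no successful attempt so far. This holds for $n=0$. Assume it for $n$, and let $x$ be the path that $X^N$ would follow if nobody else were admitted. Map each remaining point to its first successful attempt along $x$. Summing over the number of earlier failures shows that the image is Poisson with intensity $Ns(t)\,dt$, where $s$ is given by (4). Its first point is the next admission, whose service time is independent with law $G$. Given that point, the points with later images remain Poisson. This proves the claim and the formula for the intensity.

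In the same way, given no further admission up to $t$, the points with images after $t$ remain Poisson. The mean number of them that have already arrived is $N(\bar R*b)(t)$. ∎

### 3.2 Useful bounds

By (5), $\int_0^ts^N=\rho t-q^N(t)\le\rho t$. Hence
$$Es^N(\tau_N+t)\le\rho\,(1+t_+/T_N). \tag{6}$$
The following lemma controls the noise $\xi^N=X^N-\bar G*s^N$.

**Lemma 2.** *For all $t$ and $0<\delta\le1$,*
$$E\,\xi^N(t)^2\le\frac1N,\qquad P\Big(\int_t^{t+1}|\xi^N|>\delta\Big)\le2e^{-N\delta^2/4}.$$

**Proof:** Fix $t$, and count the admissions whose service ends after $t$. At time $t$ this counting process equals $Z=NX^N(t)\le N$, and its compensator equals $\Lambda=N(\bar G*s^N)(t)$. Thus $E(Z-\Lambda)^2=EZ\le N$.

The exponential supermartingale gives $E[(1+y)^Ze^{-y\Lambda}]\le1$. For $|y|\le1/2$ we have $\log(1+y)\ge y-y^2$, so $Ee^{Ny\xi^N(t)}\le e^{Ny^2}$. Take $y=\pm\delta/2$, and apply Jensen's inequality on $[t,t+1]$ and then Markov's inequality. ∎

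The next lemma covers exponential retrial times and the distributions of Section 6.

**Lemma 3.** *If $R$ has a density $r\ge c\bar R$ with $c>0$, then every $N$-server system is positive recurrent.*

**Proof:** Fix $N$, and observe the system at a uniform time in $[0,T]$. By (6) we have $Es^N\le\rho$ and $EX^N\le\rho$. So $X^N<1$ with probability at least $1-\rho$, and on this event $s^N\ge a^N/N\ge cq^N/N$. The mean number of residual service times above $L$ is at most $N\rho\int_L^\infty\bar G$.

Hence there are $M$ and $L$, independent of $T$, such that with probability at least $(1-\rho)/2$ we have $q^N\le M$ and all residual service times are at most $L$. By Lemma 1, the system is then empty $L$ time units later with conditional probability at least $e^{-N(M+\rho L)}$. The empty state thus has positive long-run frequency, so its mean return time is finite. ∎

## 4 The Mean-Field Limit in Equilibrium

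In this section we show that every limit point is a stationary random solution of the mean-field equation. We have no bound on the orbit, so we must prove that no customers are lost in the limit. For stationary random elements of $L^1_{\rm loc}$ we use the versions given by Lebesgue differentiation. Identities then hold almost surely at each fixed time.

We need an elementary form of the Choquet–Deny theorem [5].

**Lemma 4.** *Let $y$ be a bounded measurable stationary process and $\nu$ a probability measure. If $y\le\nu*y$, then $y=\nu*y$, and every point of the support of $\nu$ is a period of $y$. The same holds for a bounded periodic function $y$.*

**Proof:** The two sides have equal means, so they are equal. Therefore
$$\int E(y(-v)-y(0))^2\,\nu(dv)=2Ey(0)^2-2E[y(0)(\nu*y)(0)]=0.$$
The integrand is continuous in $v$, so it vanishes on the support. A periodic function becomes stationary after a uniform random shift. ∎

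**Proposition 1.** *For any $G$ and $R$, the processes $X^N(\tau_N+\cdot)$ are tight in $L^1_{\rm loc}(\mathbb R)$. Every limit $x$ is stationary. If $b,a,s$ are computed from $x$ with $\lambda\equiv\rho$, then $a$ and $b$ are almost surely finite, and*
$$x=\bar G*s,\qquad Es=\rho .$$

**Proof:** By (6), the measures $s^N(\tau_N+t)\,dt$ are vaguely tight, and the variation of $X^N(\tau_N+\cdot)$ on each bounded interval has bounded mean. Helly's theorem gives tightness.

Let $(x,\Sigma)$ be a joint limit. It is stationary, because the law of $\tau_N$ is asymptotically shift invariant. Fatou's lemma gives $E\Sigma\le\rho\,dt$. Lemma 2 gives $x=\bar G*\Sigma$; here (6) makes the contribution of the remote past uniformly small. Continuity of the truncations gives $\Sigma\ge s\,dt$.

Put $g_0=1$ and $g_k=p_2(x)(R*g_{k-1})$. Then $b_k\le\rho g_k$, and $g_k$ decreases to a process satisfying $g=p_2(x)(R*g)$. By Lemma 4, $g$ is invariant under shifts by the support of $R$, and $x=1$ wherever $g>0$.

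Let $\langle\cdot\rangle$ denote conditional expectation given the events invariant under these shifts. Then $\langle x\rangle$ and $\langle\Sigma\rangle$ are periodic in time, and $\langle x\rangle=\bar G*\langle\Sigma\rangle$. Also $\langle s^{[n]}\rangle=\rho-\langle b_n\rangle$, so
$$\langle s\rangle\ge\rho(1-g). \tag{7}$$
Let $M$ be the mass of $\langle\Sigma\rangle$ per unit time, so that $EM\le\rho$. Let $\varsigma$ be the density of its absolutely continuous part, and put $w=(\rho-\varsigma)_+$. By (7), $w>0$ only where $\langle x\rangle=1$.

The function $\langle x\rangle$ has locally bounded variation, with distributional derivative $\langle\Sigma\rangle-G*\langle\Sigma\rangle$. The density of the absolutely continuous part of this derivative vanishes almost everywhere on the level set $\{\langle x\rangle=1\}$. So $\varsigma\ge G*\varsigma$ on that set, and hence $w\le G*w$ almost everywhere.

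By Lemma 4, almost every value of $S$ is a period of $w$. If $\bar w$ is the time average of $w$, it follows that
$$\int_0^\infty\bar G(v)w(t+v)\,dv=\int G(dy)\int_0^yw(t+v)\,dv=\bar w\qquad\text{for all }t.$$
Thus the time average of $w\langle x\rangle=w\cdot(\bar G*\langle\Sigma\rangle)$ is $M\bar w$. It also equals $\bar w$. Either $M=1$, or $w=0$ and $M\ge\rho$.

Since $EM\le\rho<1$, almost surely $w=0$ and $M=\rho$. Thus $\langle\Sigma\rangle=\rho\,dt$ and $\langle x\rangle=\rho<1$, which forces $g=0$. Now (7) gives $Es=\rho$ and $\Sigma=s\,dt$.

Finally let $y=1\{a=\infty\}$. Since $s$ is finite, $a=\infty$ forces $x=1$ and $b=\infty$. Therefore $R*y\le y$, and equality holds because the means agree. So $y=p_2(x)(R*y)$, and iteration gives $y\le g=0$. ∎

The following lemma passes from the busy fraction to the rates.

**Lemma 5.** *Suppose that $X^N(\tau_N)\to\rho$ in probability along a subsequence. Then along it, for each $t\le0$,*
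$$E|s^N(\tau_N+t)-\rho|\to0,\qquad E\big(b^N(\tau_N+t)-b_*\big)_-\to0,$$
*and $a^N(\tau_N)\to b_*$ in probability.*

**Proof:** We have $X^N(\tau_N+t)\to\rho$ in probability for every $t$. So the truncations converge in mean to their values at the fixed point, and these values increase to $\rho$ and $b_*$. This controls the negative parts. The first claim now follows from (6), and the last from the formula for $s$ in (4). ∎

## 5 The Propagation of Chaos

In this section we give two conditions under which the fixed point is the only stationary solution.

**Theorem 1.** *Let $0<\rho<1$ and $d_1,d_2\ge1$. Suppose that either $\chi=0$ and $R$ is arbitrary, or $R$ is exponential and $G$ is arbitrary with mean $1$. Then $X^N(\tau_N)\to\rho$ in probability, and the model is chaotic in equilibrium. The number $J^N$ of retrials of a customer arriving at $\tau_N$ satisfies*
$$P(J^N\ge k)\to\rho^{\,d_1+(k-1)d_2},\qquad k\ge1 .$$

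**Proof:** Take a limit as in Proposition 1, and put $\sigma=s-\rho=a-b$. Then $E\sigma=0$ and $x-\rho=\bar G*\sigma$. By (5),
$$b=f(x)+\sigma h(x)\qquad\text{where }x<1. \tag{8}$$
Since $\bar G*s\le1$ and $\bar G(0+)=1$, there is a deterministic $C$ such that
$$\int_t^{t+v}|\sigma|\le C(1+v)\qquad\text{for all }t\text{ and all }v\ge0. \tag{9}$$
We show that $\sigma=0$ in both cases.

**Case one ($\chi=0$):** We derive one inequality from the orbit and an opposite one from the servers.

For $c>0$, Jensen's inequality and stationarity give
$$E[a\wedge c]\ge E[R*(b\wedge c)]=E[b\wedge c].$$
Pointwise, $a\wedge c\le b\wedge c+\sigma1\{b<c\}$. Hence $E[\sigma1\{b<c\}]\ge0$, which means $E[\sigma1\{b\ge c\}]\le0$. Integrating against $d\Psi(c)$ yields
$$E[\sigma\Psi(b)]\le0. \tag{10}$$

Next let $\varphi_n=n1_{[0,1/n]}$. By (9), $\sigma_n=\varphi_n*\sigma$ is a bounded stationary process. If $\mu_n$ is its spectral measure, then (3) and $\chi=0$ give
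$$E[\sigma_n\,(\bar G*\sigma_n)]=\int\operatorname{Re}\Gamma(i\nu)\,\mu_n(d\nu)\ge0 .$$
The left side equals $E[\sigma\cdot(\check\varphi_n*\varphi_n*(x-\rho))]$, where $\check\varphi_n(t)=\varphi_n(-t)$. Lebesgue differentiation and dominated convergence give $E[\sigma x]\ge0$. Together with (10),
$$E[\sigma(\Psi(b)-x)]\le0 .$$

This integrand is nonnegative. Where $0<x<1$, (8) shows that it is positive unless $\sigma=0$. Where $x=1$ we have $s=0$, so it equals $\rho(1-\Psi(b))>0$. Where $x=0$ we have $b=0$, so it vanishes. Therefore $\sigma=0$ on $\{x>0\}$. On $\{x=0\}$ we have $\sigma=a\ge0$. Since $E\sigma=0$, we conclude that $\sigma=0$.

**Case two ($R$ exponential with rate $\theta$):** Now $a$ is locally absolutely continuous and $a'=-\theta\sigma$. Since $\sigma=(1-p_2(x))a-\rho p_1(x)$, the derivative $a'$ has the sign of $x-\Psi(a)$. Moreover,
$$\theta\,(x(t)-\rho)=\int\big(a(t-v)-a(t)\big)\,G(dv).$$
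Fix $\delta>0$, and put $2\delta'=\theta(\Psi(b_*+\delta)-\rho)>0$. By (9), there is an $L$ such that the part $v>L$ of this integral is always at most $\delta'$. So, for almost every $t$,
$$a(t)>b_*+\delta\ \text{ and }\ a'(t)\ge0\quad\Longrightarrow\quad\max_{[t-L,t]}a\ge a(t)+\delta'. \tag{11}$$

Consequently $M(t)=\max\{b_*+\delta,\max_{[t-L,t]}a\}$ is nonincreasing. Being stationary, it is constant in time. Suppose that $M>b_*+\delta$, and take a time at which $a=M$. By (11), $a'<0$ almost everywhere just before that time. Then $a>M$ there, which is impossible. Thus $a\le b_*+\delta$ for every $\delta>0$. The same argument with minima gives $a\ge b_*$. So $\sigma=0$.

In both cases $x\equiv\rho$, and therefore $X^N(\tau_N)\to\rho$ in probability.

As in Lemma 2, the fraction of servers with residual service time above $v$ is within $N^{-1/2}$ in $L^2$ of
$$\int_0^\infty\bar G(v+t)\,s^N(\tau_N-t)\,dt .$$
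By Lemma 5 this tends to $\rho\int_v^\infty\bar G$. For exchangeable variables, convergence of the empirical law to a deterministic law is equivalent to chaos [17, Proposition 2.2].

Finally, a customer does not affect $X^N$ before its admission. With independent retrial times $R_j$, this gives
$$P(J^N\ge k)=E\Big[p_1(X^N(\tau_N))\prod_{j=1}^{k-1}p_2\big(X^N(\tau_N+R_1+\dots+R_j)\big)\Big],$$
and the last claim follows by bounded convergence. ∎

## 6 Solutions near an Unstable Fixed Point

In this section we assume that $2K\chi>1+p$. We construct a retrial density for which solutions leave the fixed point and then cannot return to it. The argument is deterministic.

Write $u,\alpha,\beta$ for the deviations of $x,a,b$ from the fixed point, and put
$$\Phi(u,\alpha)=\rho p_1(\rho+u)+p_2(\rho+u)(b_*+\alpha)-b_*=Ku+p\alpha+n(u,\alpha).$$
Here $n$ is a polynomial, and $|n|\le C|u|(|u|+|\alpha|)$ for $|u|\le1$. For a retrial density $r$ and forcing terms $F_1,F_2$, consider
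$$u=\bar G*(\alpha-\beta)+F_1,\qquad\alpha=r*\beta+F_2,\qquad\beta=\Phi(u,\alpha), \tag{12}$$
where all functions vanish for $t<0$.

**Proposition 2.** *Suppose that $2K\chi>1+p$. There are a phase-type density $r$, bounded above and below by positive multiples of one decreasing exponential, and constants $\delta_0,\delta_1,\delta_2>0$ with the following properties.*

*(a) Every bounded solution of (12) on an interval $[0,T]$ with $|F_1|,|F_2|\le\delta_0$ satisfies $|u|,|\alpha|,|\beta|\le\rho/8$.*

*(b) If such a solution has $|u(t_0)|\ge\delta_1$, then $r*|\beta|\ge\delta_2$ on $[t_0,T]$.*

*(c) For all small $\gamma>0$, the solution with $F_1=\gamma\,\bar G*1_{[0,1]}$ and $F_2=0$ has $\sup_{t\ge0}|u(t)|>2\delta_1$.*

### 6.1 The linearized equations

The function $1+K\Gamma$ has no zero in $\operatorname{Re}z\ge0$. Indeed, a zero would satisfy $z+K(1-\hat G(z))=0$. Taking real parts gives $\hat G(z)=1$ and then $z=0$, whereas $\Gamma(0)=1$. Define
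$$H=\frac{p+K\Gamma}{1+K\Gamma}.$$
When $F_2=0$, bounded solutions of (12) satisfy
$$(1+K\Gamma)(1-H\hat r)\,\hat\beta=K\hat F_1+\hat n,\qquad\operatorname{Re}z>0. \tag{13}$$

We have $0<H(0)<1$, and $H\to p$ at infinity. Also $|H(i\nu)|>1$ if and only if $-2K\operatorname{Re}\Gamma(i\nu)>1+p$. So $|H(i\nu)|$ attains a maximum greater than $1$ at some $\omega>0$. We fix this $\omega$ and write $H_j=H(ij\omega)$ and $\Gamma_j=\Gamma(ij\omega)$. Since $\operatorname{Re}\Gamma_1<0$, (3) shows that $\operatorname{Im}\Gamma_1\ne0$.

The following lemma describes the effect of slowly damped oscillations in a retrial density.

**Lemma 6.** *Let $L$ be bounded and continuous on $\operatorname{Re}z\ge0$ and analytic in the interior. Let $k_j$ be finitely many numbers, and suppose that none of the values $e_j=\operatorname{Re}(L(ij\omega)k_j)$ equals $1$. Put*
$$\Delta(z)=1-L(z)\sum_j\frac{k_j\varepsilon_j}{z+\varepsilon_j-ij\omega}.$$
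*For all sufficiently small $\varepsilon_j>0$, $|\Delta|$ has a positive lower bound on the imaginary axis that does not depend on the $\varepsilon_j$. If all $e_j<1$, such a bound holds on $\operatorname{Re}z\ge0$. If some $e_j>1$, then $\Delta$ has a zero with $\operatorname{Re}z>0$.*

**Proof:** The $j$th fraction is bounded, and it tends to zero uniformly outside any neighborhood of $ij\omega$. So, uniformly on the half-plane,
$$\Delta(z)-\prod_j\frac{\zeta_j+1-L(ij\omega)k_j}{\zeta_j+1}\to0,\qquad\zeta_j=\frac{z-ij\omega}{\varepsilon_j}.$$
The lower bounds hold factor by factor. If $e_j>1$, apply Hurwitz's theorem in the variable $\zeta_j$. ∎

### 6.2 Proof of Proposition 2

We take $r=r_0+r_1$. The first part brings the system close to resonance while keeping it stable. The second part destabilizes it, with a phase chosen so that the oscillation saturates at a small amplitude.

**Step one (Choice of $r_0$):** Let $f_j,h_j$ be the Taylor coefficients of $f,h$ at $\rho$. Then $f_1=K/(1-p)$, $h_0=p/(1-p)$ and $h_2>0$. Put $\ell=f_1\Gamma_1+h_0$, so that $1/H_1=1+1/\ell$. For $|k|<1$ with $H_2k\neq1$, define
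$$c_2(k)=-\frac{f_2\Gamma_1^2+h_1\Gamma_1}{f_1\Gamma_2+h_0+1/(1-k)},$$
$$c_3(k)=c_2(k)\big[2f_2\Gamma_2\overline{\Gamma_1}+h_1(\Gamma_2+\overline{\Gamma_1})\big]+\Gamma_1\big[3f_3|\Gamma_1|^2+h_2(\Gamma_1+2\overline{\Gamma_1})\big].$$
The denominator of $c_2$ is a nonzero multiple of $1-H_2k$. The last bracket has imaginary part $-h_2\operatorname{Im}\Gamma_1\ne0$. The first term of $c_3$ is either identically zero or injective in $k$. Hence $c(k)=-c_3(k)/\ell^2$ vanishes for at most one $k$.

Start with $k_j=H_1^{-j}$ for $j\ge0$, and always keep $k_{-j}=\overline{k_j}$. The series $\sum_jk_je^{ij\omega t}$ is a strictly positive Poisson kernel. By the choice of $\omega$, we have $|H_jk_j|<1$ for $j\ne\pm1$. Truncating the series at a high degree keeps these properties, and so do the following small changes.

- Perturb $k_2$ so that $c=c(k_2)\ne0$.
- Replace $k_0$ by $1-\eta$, with $\eta>0$ small.
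- Choose $D$ with $\operatorname{Re}(H_1D)>0$ and $\operatorname{Im}(c/D)\ne0$, and then a real $y$ with $\operatorname{Re}((1+iy)c/D)>0$. Multiply $D$ by a small positive number so that $4|(1+iy)D|<\eta$, and replace $k_1$ by $1/H_1-D$.

Now $\operatorname{Re}(H_jk_j)<1$ for every $j$. Put
$$r_0(t)=\theta e^{-\theta t}\sum_jk_je^{ij\omega t}>0 .$$
Then $\hat r_0(ij\omega)\to k_j$ as $\theta\to0$. Fix a small $\theta$, and redefine
$$\eta=1-\hat r_0(0),\qquad D=1/H_1-\hat r_0(i\omega),\qquad c=c(\hat r_0(2i\omega)).$$
By Lemma 6 and continuity,
$$\inf_{\operatorname{Re}z\ge0}|1-H\hat r_0|>0,\qquad4|(1+iy)D|<\eta,\qquad\operatorname{Re}\frac{(1+iy)c}{D}>0. \tag{14}$$

**Step two (Response to a periodic input):** Consider on the whole line the system
$$u=\bar G*(\alpha-\beta)+F_1,\qquad\alpha=r_0*\beta+v,\qquad\beta=\Phi(u,\alpha). \tag{15}$$
The Paley–Wiener theorem [8, Chapter 2] states that if $k\in L^1(0,\infty)$ and $1+\hat k$ has no zero in $\operatorname{Re}z\ge0$, then $1/(1+\hat k)-1$ is the transform of a function in $L^1(0,\infty)$. Apply it to $(1+K\Gamma)(1-H\hat r_0)$. It expresses $(u,\alpha,\beta)$ as a sum of convolutions of $v$, $F_1$ and $n(u,\alpha)$ with finite measures on $[0,\infty)$.

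Since $n$ has a small Lipschitz constant near $0$, the contraction principle gives a unique small solution for uniformly small inputs. This solution depends analytically on the inputs. Summing the Neumann series gives a finite measure $\nu$ on $[0,\infty)$ such that any two small solutions satisfy
$$|(u,\alpha,\beta)-(\tilde u,\tilde\alpha,\tilde\beta)|\le\nu*\big(|v-\tilde v|+|F_1-\tilde F_1|\big). \tag{16}$$

Take $F_1=0$ and $v=V+2\operatorname{Re}(Ae^{i\omega t})$, with small constants $V\in\mathbb R$ and $A\in\mathbb C$. The solution is periodic. For the rest of this step, subscripts on $u,\alpha,\beta$ and $\sigma=\alpha-\beta$ denote Fourier coefficients. Put $m=|A|^2$. Invariance under time shifts gives
$$\beta_0=B_0(V,m),\qquad\beta_1=A\,B_1(V,m),$$
with $B_0,B_1$ analytic. Linearization gives
$$B_1(0,0)=\frac1D,\qquad\eta\,\partial_VB_0(0,0)=\frac{\eta H_0}{1-(1-\eta)H_0}<1 .$$
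So the equation $V=\eta B_0(V,m)$ defines an analytic curve $V=\phi(m)$ through the origin.

We expand $B_1$ along this curve. On it, $\sigma_0=u_0=0$. The algebraic identity (8) reads
$$\beta=f_1u+h_0\sigma+(f_2u^2+h_1u\sigma)+(f_3u^3+h_2u^2\sigma)+\cdots,$$
and $u_j=\Gamma_j\sigma_j$. Put $\zeta=\sigma_1=A/(D\ell)+O(|A|^3)$. The harmonics beyond the second contribute $O(|\zeta|^3)$. The second harmonic satisfies $\sigma_2=(\hat r_0(2i\omega)-1)\beta_2$. Comparing second harmonics, and then first harmonics, gives
$$\sigma_2=c_2\zeta^2+O(|\zeta|^3),\qquad\beta_1=\ell\zeta+c_3\zeta|\zeta|^2+O(|\zeta|^4),$$
where $c_2,c_3$ are evaluated at $\hat r_0(2i\omega)$. Since $\beta_1+\zeta=\alpha_1=\hat r_0(i\omega)\beta_1+A$, we obtain
$$A/\beta_1=D+c|\zeta|^2+O(|\zeta|^3).$$
By (14), it follows that
$$\operatorname{Re}\big[(1+iy)D\,B_1(\phi(m),m)\big]=1-c_*m+O(m^2),\qquad c_*=\frac{\operatorname{Re}((1+iy)c/D)}{|D\ell|^2}>0. \tag{17}$$

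**Step three (Choice of $r_1$):** For small $\mu,\varepsilon>0$, put $\kappa=(1+\mu)(1+iy)D$ and
$$r_1(t)=\tfrac12\eta_\varepsilon\,\varepsilon e^{-\varepsilon t/2}+2\varepsilon\operatorname{Re}\big(\kappa e^{(i\omega-\varepsilon)t}\big).$$
Here $\eta_\varepsilon=\eta+O(\varepsilon)$ is chosen so that $r=r_0+r_1$ has integral $1$. By (14), $r$ lies between two positive multiples of $e^{-\varepsilon t/2}$. O'Cinneide [15] proved that a continuous, strictly positive density is of phase type if its Laplace transform is rational with a unique pole of maximal real part. So $r$ is of phase type.

System (12) is system (15) with $v=V(t)+2\operatorname{Re}(A(t)e^{i\omega t})+F_2$, where
$$V'=\tfrac\varepsilon2(\eta_\varepsilon\beta-V),\qquad A'=\varepsilon(\kappa e^{-i\omega t}\beta-A),\qquad V(0)=A(0)=0. \tag{18}$$
The averaged vector field is
$$\dot V=\tfrac12(\eta B_0-V),\qquad\dot A=(\kappa B_1-1)A .$$
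Use the coordinates $m$ and $w=V-\phi(m)$. By (17), for some $c'>0$,
$$\dot m=2m\big(\mu-c_*m+O(|w|+\mu m+m^2)\big),\qquad\dot w=-\big(c'+O(|w|+m)\big)w-\phi'(m)\dot m .$$
Consider the rectangles
$$\mathcal R=\{|w|\le\mu^{3/2},\ 0\le m\le2\mu/c_*\},\qquad\mathcal R_0=\{|w|\le m_0,\ 0\le m\le m_0\}.$$
In $\mathcal R$ we have $\dot m=O(\mu m)$. Hence, for small $\mu$ and every $0<m_0\le\mu^{3/2}$:

1. The field points strictly inward on the sides $|w|=\mu^{3/2}$ and $m=2\mu/c_*$ of $\mathcal R$.
2. It points strictly inward on the sides $|w|=m_0$ of $\mathcal R_0$.
3. We have $\dot m>0$ on the segment $m=m_0$ of $\mathcal R$.

Fix such a $\mu$. We take it small enough that, for small forcing, Step two applies and gives $|u|,|\alpha|,|\beta|\le\rho/8$ as long as $(w,m)$ stays in $2\mathcal R$.

**Step four (Proof of (c), given (a)):** Apply Lemma 6 to $L=H/(1-H\hat r_0)$. We have $\eta L(0)<1$ and $\operatorname{Re}(\kappa L(i\omega))=1+\mu$. So $(1+K\Gamma)(1-H\hat r)$ is bounded away from zero on the imaginary axis, uniformly in small $\varepsilon$, and it has a zero $z_0$ with $\operatorname{Re}z_0>0$.

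By (a), the solution in (c) exists for all time and is bounded. Suppose that $|u|\le2\delta_1$ for all time. For small $\vartheta>0$, use the norm $\|g\|=\|e^{-\vartheta t}g\|_{L^2}$. Equation (13) and Plancherel's theorem give $\|\beta\|\le C(\gamma+\|n\|)$. Hence
$$\|u\|+\|\alpha\|\le C\gamma+C\delta_1(\|u\|+\|\alpha\|),$$
with $C$ independent of $\varepsilon$ and $\vartheta$. Fix $\delta_1$ with $C\delta_1\le1/2$; this choice does not depend on $\varepsilon$. Letting $\vartheta\to0$ gives $\int_0^\infty|n|=O(\gamma^2)$.

At $z_0$, equation (13) then gives $\hat F_1(z_0)=O(\gamma^2)$. But
$$\hat F_1(z_0)=\gamma\,(1-\hat G(z_0))(1-e^{-z_0})/z_0^2$$
is a nonzero multiple of $\gamma$. This is a contradiction for small $\gamma$.

**Step five (Proof of (a) and (b)):** Choose $m_0$ so small that, for small forcing, (16) gives $|u|<\delta_1$ as long as $(w,m)$ stays in $2\mathcal R_0$. It remains to choose $\varepsilon$ and $\delta_0$.

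As long as $(w,m)\in2\mathcal R$, uniqueness for Volterra equations identifies a bounded solution of (12) with the small solution of (15). The functions $V$ and $A$, extended by zero to negative times, are $O(\varepsilon)$-Lipschitz. Use (16) to compare the solution with the periodic one obtained by freezing $V,A$ at time $t$. Over the next period they differ by at most
$$C\int\min\{\varepsilon(1+t'),1\}\,\nu(dt')+C\delta_0,$$
which tends to zero as $\varepsilon,\delta_0\to0$.

By (18), the increment of $(w,m)$ over one period is therefore $2\pi\varepsilon/\omega$ times the averaged field, plus $o(\varepsilon)$, uniformly in $t$. Fix $\varepsilon$ and $\delta_0$ so small that the values sampled once per period cannot cross any segment in properties 1–3 against the field.

The sampled values then stay in $\mathcal R$. Between samples the path moves by $O(\varepsilon)$, so it stays in $2\mathcal R$. This proves (a).

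If $|u(t_0)|\ge\delta_1$, some earlier sampled value has left $\mathcal R_0$. By property 2 it left through $m=m_0$, and by property 3 we have $m\ge m_0/2$ from then on. Finally, (18) gives $|A|\le C\,(r*|\beta|)$. This proves (b). ∎

## 7 The Failure of Chaos and the Exact Criterion

In this section we transfer Proposition 2 to the stationary system. Leaving the fixed point has an arbitrarily small exponential cost, while a quick return has a fixed exponential cost.

### 7.1 Persistent correlation

**Theorem 2.** *Let $0<\rho<1$ and $d_1,d_2\ge1$, and suppose that $2K\chi>1+p$. There is a phase-type retrial distribution $R$ such that every $N$-server system is positive recurrent and, under the stationary laws,*
$$\liminf_{N\to\infty}\operatorname{Var}(X^N)>0 .$$
*Equivalently, the covariance of the busy indicators of two given servers has a positive lower limit.*

**Proof:** Take $r$ from Proposition 2. Lemma 3 gives positive recurrence, and Little's law gives the stationary mean $EX^N=\rho$. By exchangeability, the covariance equals $\operatorname{Var}(X^N)+O(1/N)$.

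Suppose that the variance tends to zero along a subsequence. Choose $T_N\ge e^N$ so large that $X^N(\tau_N)\to\rho$ in probability along it. We drop the superscript $N$ and measure the distance from the fixed point by
$$I=\bar G*|s-\rho|+r*|b-b_*|,$$
where the convolutions run over the whole past. Since $r*|b-b_*|=a-b_*+2r*(b-b_*)_-$, Lemma 5 shows that $I(\tau_N)\to0$ in probability.

Move the time origin to $\tau_N$. For $t\ge0$ put
$$u=\bar G*s-\rho,\qquad\alpha=a-b_*,\qquad\beta=\Phi(u,\alpha),\qquad e=b-b_*-\beta,$$
and set these four functions to zero for $t<0$. Then (12) holds with
$$F_1(t)=\int_{-\infty}^0\bar G(t-v)(s(v)-\rho)\,dv-(\bar G*e)(t),$$
$$F_2(t)=\int_{-\infty}^0r(t-v)(b(v)-b_*)\,dv+(r*e)(t).$$
Both integrals over the past are at most $CI(0)$ in absolute value, since $\bar G$ decreases and $r(t+v)\le Cr(v)$. The functions $u,\alpha$ are continuous on $[0,\infty)$ and start within $I(0)$ of zero. As long as $|u|,|\alpha|\le1$ we have $|e|\le C|\xi|$, and hence
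$$|F_1(t)|+|F_2(t)|+(r*|e|)(t)\le C\Big(I(0)+\max_{0\le j\le t}\int_j^{j+1}|\xi|\Big), \tag{19}$$
where $j$ runs over integers. Fix $\iota\in(0,1)$ with $(2C+1)\iota<\min(\delta_0,\delta_2)$.

Choose $\gamma\le\min(\delta_0/2,\delta_1)$ so small that Proposition 2(c) applies and $3\gamma^2/\rho<\iota^2/8$. Choose $L\ge1$ such that the deterministic solution in (c) has $|u|>2\delta_1$ somewhere in $[0,L]$. We estimate in two ways the probability of
$$\mathcal E=\Big\{I(0)\le\iota,\ \max_{[0,L]}|u|\ge\delta_1\Big\}.$$

*Upper bound.* Let $M=e^{\iota^2N/8}$. By Lemma 2, outside an event of probability at most $4/M$, we have $\int_j^{j+1}|\xi|\le\iota$ for all $0\le j\le M$. Suppose that this holds and that $\mathcal E$ occurs. By (19), Proposition 2(a) and continuity, the forcing stays below $\delta_0$ on $[0,M]$. Proposition 2(b) then gives
$$I\ge r*|\beta|-r*|e|>\iota\qquad\text{on }[L,M].$$

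On the original time axis, consider the times $t$ with $I(t)\le\iota$ and $I>\iota$ on $[t+L,t+M]$. Two such times are less than $L$ apart or more than $M$ apart. So they occupy measure at most $L$ in each interval of length $M$. Since $\tau_N$ is uniform and $T_N\ge M$,
$$P(\mathcal E)\le(2L+4)\,e^{-\iota^2N/8}. \tag{20}$$

*Lower bound.* Define a new law $\tilde P$ for the marked admissions by changing their intensity from $Ns$ to $N(s+\gamma\psi)$, where
$$\psi(t)=1\{0\le t\le1,\ s(t)\ge\rho/2\}.$$
The functions $b,a,s$ remain the functionals (4) of $X$, and the law of the past is unchanged. The relative entropy of $\tilde P$ with respect to $P$ is
$$N\tilde E\int\psi\,\big[(s+\gamma)\log(1+\gamma/s)-\gamma\big]\,dt\le2N\gamma^2/\rho .$$

Put $\tilde u=u+\gamma\bar G*\psi$ and $\tilde\xi=X-\rho-\tilde u$. The proof of Lemma 2 gives $\tilde E\tilde\xi(t)^2\le1/N$. Repeat the derivation of (19) with $\tilde u$ in place of $u$. It shows that $(\tilde u,\alpha)$ solves (12) with
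$$F_1=\gamma\,\bar G*\psi+o(1),\qquad F_2=o(1),$$
uniformly on $[0,L]$ in $\tilde P$-probability.

Proposition 2(a) gives $s\ge3\rho/4-C|\tilde\xi|$ on $[0,L]$, with probability tending to one. Hence $\psi\to1_{[0,1]}$ in $L^1$, in probability. By Gronwall's inequality, $\tilde u$ converges uniformly on $[0,L]$ to the solution in (c). Since $|u-\tilde u|\le\gamma\le\delta_1$, we obtain $\tilde P(\mathcal E)\to1$.

The entropy inequality
$$\tilde P(\mathcal E)\log\frac1{P(\mathcal E)}\le\frac{2N\gamma^2}{\rho}+\log2$$
now gives $P(\mathcal E)\ge e^{-3N\gamma^2/\rho}$ for large $N$. This contradicts (20). ∎

### 7.2 The criterion and examples

The following theorem combines our results.

**Theorem 3.** *Fix $d_1,d_2\ge1$ and a service time $S>0$ with mean $1$. The following are equivalent.*

*(i) The model is chaotic in equilibrium for every $\rho<1$ and every retrial distribution.*

*(ii) The model is chaotic in equilibrium for every $\rho<1$ and every phase-type retrial distribution.*

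*(iii) $E\sin(\omega S)\ge0$ for all $\omega>0$.*

*(iv) The function $t\mapsto P(S>|t|)$ is a characteristic function.*

**Proof:** Theorem 1 shows that (iii) implies (i), and (i) implies (ii). If (iii) fails, then $\chi>0$. By (2), $2K\chi>1+p$ for all $\rho$ close to $1$, and Theorem 2 shows that (ii) fails.

The function in (iv) is bounded, integrable and continuous at $0$, with Fourier transform $2E\sin(\omega S)/\omega$. Such a function agrees almost everywhere with a characteristic function exactly when its transform is nonnegative. Right continuity of $\bar G$ makes the agreement hold everywhere. ∎

**Example one: Decreasing densities.** If $S$ has a nonincreasing density on $(0,\infty)$, then $\bar G$ is convex, and Pólya's criterion gives (iv). This covers exponential, hyperexponential and Lomax service, and the uniform law on $[0,2]$.

**Example two: Gamma and Weibull service.** For the gamma law with shape $k$,
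$$E\sin\omega S=(1+\omega^2/k^2)^{-k/2}\sin\big(k\arctan(\omega/k)\big).$$
So the criterion holds exactly when $k\le2$. The same threshold holds for the Weibull shape, because $e^{-|t|^k}$ is a characteristic function exactly when $k\le2$. With Erlang-3 service, the counterexample of Theorem 2 is an ordinary countable-state Markov chain.

**Example three: Few short services.** A characteristic function equal to $1+o(t^2)$ at the origin is constant. So the criterion fails whenever $P(S\le t)=o(t^2)$. This includes every lognormal law and every law with a positive minimum. For deterministic service, $\chi=0.2172\ldots$. If also $d_1=d_2=1$ or $d_1=d_2=2$, Theorem 2 applies at every load $0.81\le\rho<1$.

**Remark 1.** If $2K\chi\le1+p$, then $|H|\le1$ on $\operatorname{Re}z\ge0$, so $1-H\hat R$ has no zero with $\operatorname{Re}z>0$ for any $R$. Thus Theorem 2 covers exactly the parameters at which some retrial distribution gives the linearized equations an unstable root.

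## 8 Concluding remarks

The fixed point of the retrial supermarket model is unique, and its busy fraction and blocking probabilities do not depend on the service or retrial distributions. Whether it describes the equilibrium does depend on them. It does so at all loads and for all retrial distributions exactly when $P(S>|t|)$ is a characteristic function. The failure needs both times to be non-exponential, since Theorem 1 applies as soon as either one is exponential.

Two questions remain open. For $\chi>0$, we do not know whether chaos holds for every retrial distribution when $2K\chi\le1+p$. Also, the distribution in Theorem 2 is constructed for the given service law and load. It would be useful to characterize the retrial distributions that, like the exponential, give chaos for every service law.
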